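# Critical growth of state constraints in the relaxation of hyperbolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxation theory of Chryssoverghi, Bacopoulos, Coletsos and Kokkinis for hyperbolic control problems admits integrands of at most quadratic growth in the state. We study how far this growth can be raised for the wave equation with bounded measurable data. The critical exponent is $p=2d/(d-3)$ for the displacement in dimension $d\ge4$, and $p=2$ for the velocity or the gradient in dimension $d\ge2$. At critical growth, relaxed controls and the values of their functionals can be approximated by classical ones. For the displacement we prove this as long as the waves do not reach the boundary. For every convex integrand growing faster than $s^p$, we construct a compact set of nearly full measure on which each nonzero bounded force makes the integral infinite. This gives problems with a strictly satisfied convex state constraint in which there is a relaxation gap and the minimum principle is false. On sufficiently fine state meshes, their discrete classical solutions have no relaxed optimal accumulation point.

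**Keywords:** Optimal control, wave equation, relaxed controls, state constraints, minimum principle, sets of uniqueness.

## 1. Introduction

Relaxing a nonconvex control problem is useful when the relaxed solutions can be imitated by classical controls. With state constraints this can fail, but the familiar failures are tied to abnormal multipliers or to instability with respect to the constraint level, see Warga (1972), Casas (1996), Palladino and Vinter (2014). For semilinear hyperbolic equations, Chryssoverghi et al. (1998) proved the minimum principle, the absence of a gap for stable problems, and the convergence of discrete optimal controls. Their integrands depend on the displacement and grow at most quadratically. Other approximation results for evolution equations are set in a space on which the equation generates a semigroup, or in one space dimension, see Frankowska (1990), Hante and Sager (2013), Hante (2017).

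Here we ask whether this theory extends to faster growth, to pointwise bounds, or to bounds on velocities and stresses. We show that it breaks down beyond the exponent $2d/(d-3)$ for the displacement ($d\ge4$), and beyond the exponent $2$ for first derivatives ($d\ge2$). For example, in two or three space dimensions, the wave equation with an interior control taking the values $\pm1$ has a relaxed state whose velocity is at infinite $L^q$ distance from every classical velocity, for every $q>2$. We then construct a stable problem with an inactive state constraint in which all three conclusions above fail. Its optimal classical controls *maximize* the Hamiltonian on a set of nearly full measure. Both exponents are exact for the approximation of states and the absence of a gap. For the displacement, exactness is proved when the waves do not reach the boundary.

The failure of $L^q$ estimates for wave operators is well known, see Littman (1963), Kenig and Tomas (1980). Such results show that *some* force produces a bad state. This does not obstruct relaxation, since the controller may choose another force. We need a set of positive measure on which *every* nonzero bounded force produces a bad state, and we know of no earlier result of this kind. The duality scheme, with test functions that are close to a given function outside a small set, follows the construction of trigonometric sets of uniqueness by Katznelson (1964). Compressing wave packets into a Besicovitch set is the idea of Fefferman (1971), and we use the explicit family of lines of Keich (1999). The positive result for the displacement rests on an estimate of Heo et al. (2011). The positive result in the energy norm is of known type and is included for completeness.

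## 2. The continuous optimal control problems

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $I:=(0,T)$, $Q:=\Omega\times I$ and $\Box:=\partial_t^2-\Delta$. The state equation is
$$\Box y=f(x,t,y,w)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times I,\qquad y(\cdot,0)=y_t(\cdot,0)=0.\tag{1}$$
The controls take values in a compact subset $U$ of a Euclidean space. The function $f$ is bounded, measurable in $(x,t)$, continuous in $(y,u)$ and uniformly Lipschitz in $y$.

Let $W$ be the set of classical controls, that is, of measurable maps $Q\to U$. Let $R\supset W$ be the set of relaxed controls, whose values are probability measures on $U$. We write $G(x,t,r):=\int_UG(x,t,u)\,r(x,t)(du)$. Convergence $r_j\to r$ in $R$ means that $\int_QG(x,t,r_j)\to\int_QG(x,t,r)$ for each Carathéodory function $G$ with $\sup_u|G|\in L^1(Q)$. The set $R$ is compact and metrizable, and the state $y_r\in L^2(Q)$ depends continuously on $r$ (Chryssoverghi et al., 1998, Lemma 2.1).

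We treat two cases together:

- **(A)** $d\ge4$, $\ Dy:=y$, $\ p:=2d/(d-3)$, $\ X:=L^p(Q)$;
- **(B)** $d\ge2$, $\ Dy:=\partial y/\partial t$ or $Dy:=\partial y/\partial x_1$, $\ p:=2$, $\ X:=H^1(Q)$.

Given Carathéodory integrands $g_m$, set
$$J_m(r):=\int_Qg_m(x,t,y_r,Dy_r,r)\,dx\,dt,\qquad 0\le m\le\bar m.$$
The relaxed problem $\mathrm{CRP}_c$ is to minimize $J_0$ on $R$ subject to $J_m\le c$ for $m\ge1$. The classical problem $\mathrm{CCP}_c$ is its restriction to $W$. The stability conditions of Chryssoverghi et al. (1998) are:

(i) $\mathrm{CRP}_c$ is feasible for some $c<0$;

(ii) $\inf\mathrm{CRP}_c\to\inf\mathrm{CRP}_0$ as $c\to0^-$.

Let $Sh$ be the solution of (1) with right-hand side $h(x,t)$. Let $S_0h$ be the solution in $\mathbb R^d\times I$ with zero initial data, $h$ being extended by zero. Suppose that $h$ vanishes for $t<t_*$ and for $x$ outside a compact set $K\subset\Omega$. By finite speed of propagation and uniqueness,
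$$S_0h=Sh\ \text{ in }\Omega,\qquad S_0h=0\ \text{ outside }\Omega,\qquad\text{for }t<t_*+\operatorname{dist}(K,\partial\Omega).\tag{2}$$

In case (A), and for the results of this section only, we assume that
$$f=0\ \text{ for $x$ outside a compact set $K\subset\Omega$ with }\operatorname{dist}(K,\partial\Omega)>T,\tag{3}$$
and we apply $S$ only to functions vanishing for $x\notin K$.

**LEMMA 2.1** *The operator $S$ is bounded from $L^p$ to $X$. If $b\in L^p$ and $P$ is a bounded periodic function of mean zero, then $S[b\,P(kt)]\to0$ in $X$ as $k\to\infty$.*

*Proof.* In case (B), boundedness is the energy estimate. In case (A) we may replace $S$ by $S_0$. Write $\Lambda:=\sqrt{-\Delta}$. Heo et al. (2011) proved that, for $d\ge4$ and $2+4/(d-3)<q<\infty$,
$$\|e^{it\Lambda}v\|_{L^q(\mathbb R^d\times(-T,T))}\le C\|(1-\Delta)^{\mu/2}v\|_{L^q(\mathbb R^d)},\qquad \mu=d\Big(\frac12-\frac1q\Big)-\frac12 .$$
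The exponent $p=2+6/(d-3)$ lies in this range and gives $\mu=1$. Hence
$$\|\Lambda^{-1}\sin(t\Lambda)v\|_{L^p(\mathbb R^d\times I)}\le C\|v\|_{L^p(\mathbb R^d)}.$$
Indeed, the high frequencies are covered by the preceding estimate and Mikhlin's theorem, and the low frequency part of the multiplier is smooth with compact support. Duhamel's formula and Minkowski's inequality show that $S_0$ is bounded on $L^p(\mathbb R^d\times I)$.

For the second assertion we may now assume, by density, that $b$ is smooth with compact support. In case (B), let $\Lambda$ refer to the Dirichlet Laplacian. The solution $y$ satisfies
$$y_t+i\Lambda y=\int_0^te^{i(t-s)\Lambda}b(s)P(ks)\,ds .$$
Integrate by parts, using a bounded primitive of $P$. The right-hand side is then $O(1/k)$, uniformly in $t$, in the domain of every power of $\Lambda$. The same follows for its real part $y_t$, and hence for $y$. This proves case (B). Case (A) follows by the Sobolev embedding in $\mathbb R^d$. ■

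**THEOREM 2.1** *Assume (B), or (A) and (3). For each $r\in R$ there are $w_j\in W$ with $w_j\to r$ in $R$ and $y_{w_j}\to y_r$ in $X$. If*
$$|g_m(x,t,y,z,u)|\le G_m(x,t)+C(|y|^p+|z|^p),\qquad G_m\in L^1(Q),\quad 0\le m\le\bar m,$$
*then $J_m(w_j)\to J_m(r)$, and conditions (i), (ii) imply $\inf\mathrm{CCP}_0=\inf\mathrm{CRP}_0$.*

*Proof.* Set $\tilde f(x,t,u):=f(x,t,y_r(x,t),u)$. Then
$$y_w-y_r=S[f(y_w,w)-f(y_r,w)]+S[\tilde f(w)-\tilde f(r)].$$
As $w\to r$ in $R$, the first bracket stays bounded and tends to zero in $L^2$, hence in $L^p$. It therefore suffices to make the second term small with $w$ close to $r$.

Split $U$ into finitely many Borel sets of small diameter, and move the mass of $r(x,t)$ in the $i$-th set to one of its points $u_i$. Then average the resulting weights over the cells of a fine grid in $Q$. This gives $r'=\sum_i\lambda_i\delta_{u_i}$, with weights constant on each cell. We can make $r'$ arbitrarily close to $r$ in $R$, and $\tilde f(r')$ arbitrarily close to $\tilde f(r)$ in $L^p$.

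For each cell, divide $[0,1)$ into intervals of lengths $\lambda_i$. Put $w_k=u_i$ where the fractional part of $kt$ lies in the $i$-th interval. Then $w_k\to r'$ in $R$. Moreover, $\tilde f(w_k)-\tilde f(r')$ is a finite sum of terms $bP(kt)$ as in Lemma 2.1. That lemma and a diagonal choice give the sequence $w_j$.

Next, $\sup_u|g_m(y_{w_j},Dy_{w_j},u)-g_m(y_r,Dy_r,u)|$ tends to zero in measure and is uniformly integrable. Together with $w_j\to r$, this gives $J_m(w_j)\to J_m(r)$. Consequently
$$\inf\mathrm{CRP}_0\le\inf\mathrm{CCP}_0\le\inf\mathrm{CRP}_c\qquad\text{for every }c<0,$$
and the last assertion follows. ■

## 3. Sets of uniqueness for the state equation

From now on $T$ is arbitrary. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex, with
$$\Phi(0)=0,\qquad \Phi(s)/s^p\to\infty\quad\text{as }s\to\infty.\tag{4}$$
In particular, $\Phi$ is nondecreasing. For $0<t_1<T$ and $M>0$, define
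$$\mathcal H(t_1,M):=\Big\{h\in L^\infty(Q):\ |h|\le1,\ \int_{\mathbb R^d\times(0,t_1)}\Phi(|DS_0h|)\le M\Big\}.$$
For these $h$, the functions $y=S_0h$ are bounded in $H^1(\mathbb R^d\times I)$, and
$$\int_Qh\varphi=\int_{\mathbb R^d\times I}y\,\Box\varphi\tag{5}$$
for every smooth $\varphi$ with compact support in $\mathbb R^d\times[0,t_1)$. Let $p'$ be the exponent conjugate to $p$.

**LEMMA 3.1** *Let the functions $\nu_j$ on $\mathbb R^d\times(0,t_1)$ be bounded in $L^{p'}$ and tend to zero in $L^1$. Then $\int\nu_j\,DS_0h\to0$ uniformly for $h\in\mathcal H(t_1,M)$.*

*Proof.* For large $L$, separate the points where $|DS_0h|\le L$ from the others. Hölder's inequality gives
$$\Big|\int\nu_j\,DS_0h\Big|\le L\|\nu_j\|_1+\|\nu_j\|_{p'}\Big(M\sup_{s>L}\frac{s^p}{\Phi(s)}\Big)^{1/p}.$$
Let $j\to\infty$ and then $L\to\infty$. ■

Call a sequence $(\psi_N)$ in $L^1(Q)$ *$t_1$-testable* if it has the following property. For all $\varepsilon,M>0$ there are arbitrarily large $N$, each with a measurable set $B\subset Q$ and a function $\varphi\in L^\infty(Q)$, such that
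$$|B|\le\varepsilon,\qquad\int_{Q\setminus B}|\varphi-\psi_N|\le\varepsilon,\qquad\sup_{h\in\mathcal H(t_1,M)}\Big|\int_Qh\varphi\Big|\le\varepsilon.\tag{6}$$

**LEMMA 3.2** *Let $\eta>0$, and let countably many sequences be given, each testable for its own $t_1$. There is a measurable $\sigma:Q\to\{-1,0,1\}$ with $|\{\sigma\ne0\}|<\eta$ such that each of these sequences satisfies*
$$\liminf_{N\to\infty}\int_Qh\psi_N\le0\le\limsup_{N\to\infty}\int_Qh\psi_N\tag{7}$$
*whenever $h\in\mathcal H(t_1,M)$ for some $M$ and $\sigma h\ge0$ a.e.*

*Proof.* The negative of a testable sequence is testable. After adding the negatives to the family, we need only prove the first inequality. Arrange the family in a list in which each sequence occurs infinitely often.

At step $j$, apply (6) to the $j$-th entry, with $M=j$ and with $\varepsilon_j\le2^{-j}\min(1,\eta/2)$. We obtain a term $\psi^j$ of index at least $j$, a set $B_j$ and a function $\varphi_j$. Put $z_j:=\varphi_j-\psi^j$. The functions $z_1,\dots,z_{j-1}$ are integrable, so we can also require $\varepsilon_j$ to be so small that
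$$\int_{B_j}|z_i|\le2^{-j},\qquad i<j.$$
The sets $B_j':=B_j\setminus\bigcup_{l>j}B_l$ are disjoint. Define $\sigma:=\operatorname{sign}z_j$ on $B_j'$, and $\sigma:=0$ elsewhere.

If $\sigma h\ge0$, then $hz_j\ge0$ on $B'_j$. Hence, at each step $j\ge M$ devoted to the given sequence,
$$\int_Qh\psi^j=\int_Qh\varphi_j-\int_Qhz_j\le\varepsilon_j+\int_{Q\setminus B_j}|z_j|+\sum_{l>j}\int_{B_l}|z_j|\le3\cdot2^{-j}.$$
This proves (7). ■

We shall build testable sequences from waves with a special profile. For $0<\varepsilon'<1/2$, choose a smooth 1-periodic function $F$ such that
$$\int_0^1F=0,\qquad F(\theta)=1\ \text{ if }\operatorname{dist}(\theta,\mathbb Z)\ge\varepsilon'.\tag{8}$$
Let $F_1$ be a periodic primitive of $F$. For large $k$, the function $F(k\theta)$ contains only high frequencies, although it equals $1$ outside a small set.

**LEMMA 3.3** *Assume (A), and put $a:=(d-1)/2$. For $x_0\in\mathbb R^d$ and $G\in C_c^\infty(0,t_1)$, the constant sequence*
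$$\psi(x,t):=|x-x_0|^{-a}\,G(t+|x-x_0|)$$
*is $t_1$-testable.*

*Proof.* Write $\rho:=|x-x_0|$ and $\theta:=t+\rho$. For smooth $V$ and $\rho>0$,
$$\Box\big(\rho^{-m}V(\theta)\big)=(2m-d+1)\rho^{-m-1}V'(\theta)-m(m+2-d)\rho^{-m-2}V(\theta).$$
Set $c_0:=a(a-1)/2$. Taking $m=a$ and $m=a+1$, we find that
$$\varphi_0:=\rho^{-a}V'(\theta)-c_0\rho^{-a-1}V(\theta)$$
satisfies
$$\Box\varphi_0=-c_0(a+1)(a-2)\rho^{-a-3}V(\theta).$$
Let $\zeta$ be a smooth cutoff, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $k\ge1$, choose
$$V(\theta):=k^{-1}G(\theta)F_1(k\theta),\qquad\varphi:=\zeta(k\rho)\varphi_0,\qquad B:=\{(x,t)\in Q:F(k\theta)\ne1\}.$$
The function $\varphi$ is allowed in (5). Integration in $t$ gives $|B|\le C\varepsilon'$, with $C$ depending only on $Q$. Fix $\varepsilon'$ and $F$ so that $|B|\le\varepsilon$. The constants below may depend on $F$, but not on $k$.

Outside $B$ we have
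$$|\varphi-\psi|\le C\big(\rho^{-a}\mathbf 1_{\{\rho\le2/k\}}+k^{-1}\rho^{-a-1}\big).$$
This tends to zero in $L^1(Q)$, because $a+1<d$.

Next, $|V^{(j)}|\le Ck^{j-1}$ for $j=0,1,2$. On $1/k\le\rho\le2/k$ we therefore have $|\varphi_0|\le Ck^a$ and $|\nabla\varphi_0|\le Ck^{a+1}$. Together with the formula for $\Box\varphi_0$, this gives
$$|\Box\varphi|\le Ck^{a+2}(1+k\rho)^{-a-3}.$$
Since $p'=d/(a+2)$, the functions $\Box\varphi$ are bounded in $L^{p'}$. They have a common compact support and tend to zero for $\rho>0$. As $p'>1$, they tend to zero in $L^1$. By (5) and Lemma 3.1, the last condition in (6) holds for large $k$. ■

In case (B) we replace focusing at a point by the overlapping of many thin beams. For $N\ge1$ and $e\in\{0,1\}^N$, let
$$\ell_e(s):=\sum_{i=1}^Ne_i2^{-i}\Big(s-\frac iN\Big).$$
Let $L_e(s)$ be the open interval with centre $\ell_e(s)$ and radius $2^{-N}$. The following properties are standard (cf. Keich, 1999).

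**LEMMA 3.4** *We have $\int_0^1|\bigcup_eL_e(s)|\,ds\le4/N$. For $s\ge2$, the numbers $\ell_e(s)$ lie in $[0,s]$ and differ from each other by at least $2^{-N}$.*

*Proof.* Let $j/N\le s<(j+1)/N$, with $0\le j<N$. The terms with $i>j$ contribute to $\ell_e(s)$ a number in $[-2^{1-j}/N,0]$. The union is thus covered by $2^j$ intervals of length $2^{1-j}/N+2^{1-N}$. Its measure is at most $2/N+2^{j+1-N}$, and integration gives the first claim.

For $s\ge2$, the factors $s-i/N$ lie in $[1,s]$ and decrease with $i$. Hence $0\le\ell_e(s)\le s$. If $e$ and $e'$ first differ at $i$, with $e_i=1$, then
$$\ell_e(s)-\ell_{e'}(s)\ge\Big(s-\frac iN\Big)\Big(2^{-i}-\sum_{l=i+1}^N2^{-l}\Big)\ge2^{-N}.\qquad■$$

Fix $\alpha\in C_c^\infty(\mathbb R^d)$ and $0<2\tau<t_0<t_1$, and put $s:=(t_0-t)/\tau$. Let $\chi(t)$ be smooth, with $0\le\chi\le1$, $\chi=1$ for $t\le t_0-\tau$, and $\chi=0$ for $t\ge t_0$. Choose $\beta\in C_c^\infty(-1,1)$ with $0\le\beta\le1$ and $\int\beta=1$. For integers $N\ge2/\tau$, define
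$$\gamma_e(x_2,t):=\sum_{m\in\mathbb Z}\beta\big(2^N(Nx_2-\ell_e(s)-m)\big),\qquad\Gamma_N:=\sum_e\gamma_e .$$
Each $\gamma_e$ takes values in $[0,1]$. As a function of $x_2$ it has period $1/N$ and mean $2^{-N}$, and it is nonzero on at most the fraction $2^{1-N}$ of a period. Thus $\Gamma_N$ has mean $1$ in $x_2$ for every $t$.

The pattern $\gamma_e$ moves with velocity $v_e:=-(N\tau)^{-1}\sum_ie_i2^{-i}$. These velocities are distinct and satisfy $|v_e|\le1/(N\tau)\le1/2$. Set
$$\omega_e:=\big((1-v_e^2)^{1/2},v_e,0,\dots,0\big),\qquad A_e:=\alpha(x-t\omega_e)\,\gamma_e,\qquad\psi_N:=\chi\sum_eA_e.\tag{9}$$
Then $(\partial_t+\omega_e\cdot\nabla)A_e=0$. For $t\in I$, all the $A_e$ vanish outside a ball that does not depend on $N$.

**LEMMA 3.5** *In case (B), the sequence (9) is $t_1$-testable.*

*Proof.* Put $\theta_e:=\omega_e\cdot x-t$. For $k\ge1$, set
$$\varphi:=\chi\sum_eA_eF(k\theta_e),\qquad B:=\bigcup_e\{(x,t)\in Q:\gamma_e\ne0,\ F(k\theta_e)\ne1\}.$$
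Then $\varphi=\psi_N$ on $Q\setminus B$. The function $\gamma_e$ does not depend on $x_1$, while $\partial\theta_e/\partial x_1\in[1/2,1]$. Integrating first in $x_1$, we see that each of the $2^N$ sets in the union has measure at most $C\varepsilon'2^{-N}$, with $C$ depending only on $Q$. Fix $\varepsilon'$ and $F$ so that $|B|\le\varepsilon$ for all $N$ and $k$. It remains to check the last condition in (6).

Since $|\omega_e|=1$ and $A_e$ is transported along $\omega_e$,
$$\Box\big(\chi A_eF(k\theta_e)\big)=\Box(\chi A_e)\,F(k\theta_e)-2k\chi'A_eF'(k\theta_e).$$
The constant $\kappa_e:=D\theta_e$ satisfies $|\kappa_e|\ge1/2$, and $kF'(k\theta_e)=\kappa_e^{-1}D[F(k\theta_e)]$. Therefore
$$\Box\varphi=D\nu+\sum_eb_eF(k\theta_e),\qquad\nu:=-2\chi'\sum_e\kappa_e^{-1}A_eF(k\theta_e),$$
where the smooth functions $b_e:=\Box(\chi A_e)+2\kappa_e^{-1}D(\chi'A_e)$ do not depend on $k$. Insert this in (5) and integrate by parts. In the last sum we do so in $x_1$, using $F_1$ and the $H^1$ bound on $y$. Since $\nu$ vanishes near $t=0$, we obtain
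$$\Big|\int_Qh\varphi+\int\nu\,DS_0h\Big|\le\frac{C_N}{k},\qquad h\in\mathcal H(t_1,M).\tag{10}$$

For $e\ne e'$, the linear forms $\theta_e$ and $\theta_{e'}$ are linearly independent. The Fourier series of $F$ converges absolutely and has no constant term. By the Riemann–Lebesgue lemma, the cross terms in $\|\nu\|_2^2$ therefore tend to zero as $k\to\infty$. Since $\sum_eA_e^2\le\|\alpha\|_\infty^2\Gamma_N$,
$$\limsup_{k\to\infty}\|\nu\|_2^2\le16\|F\|_\infty^2\int(\chi')^2\sum_eA_e^2\le C_1,$$
with $C_1$ independent of $N$. For each $N$, choose $k$ so large that $\|\nu\|_2^2\le C_1+1$ and $C_N/k\le1/N$.

The function $\nu$ vanishes unless $0\le s\le1$, the point $x$ lies in a fixed ball, and $Nx_2\in\mathbb Z+\bigcup_eL_e(s)$. By Lemma 3.4, this set has measure at most $C/N$. Hence $\|\nu\|_1\le CN^{-1/2}$. Lemma 3.1 and (10) give (6) for all large $N$. ■

We can now prove the main result.

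**THEOREM 3.1** *Assume (A) or (B), let $\Phi$ be convex and satisfy (4), and let $\eta>0$. There exist a compact set $E\subset Q$ with $|Q\setminus E|<\eta$, and a measurable function $\sigma:Q\to\{-1,0,1\}$ vanishing on $E$, with the following property. If $h\in L^\infty(Q)$ is nonzero, vanishes for $x$ near $\partial\Omega$, and satisfies $\sigma h\ge0$ a.e., then*
$$\int_Q\Phi(|DSh|)\,dx\,dt=\infty.\tag{11}$$
*In particular, (11) holds for every nonzero bounded $h$ supported in $E$.*

*Proof.* We apply Lemma 3.2 to the following family, in which $t_1$ runs through the rationals of $I$.

- In case (A), take the sequences of Lemma 3.3, with $x_0$ rational and $G$ in a countable uniformly dense subset of $C_c^\infty(0,t_1)$.
- In case (B), take the sequences (9), with $t_0,\tau$ rational and $\alpha$ in a countable uniformly dense subset of $C_c^\infty(\mathbb R^d)$.

This defines $\sigma$. Let $E$ be a compact subset of $\{\sigma=0\}$ with $|Q\setminus E|<\eta$. We claim that, for rational $t_1$,
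$$h\in\mathcal H(t_1,M)\ \text{ and }\ \sigma h\ge0\quad\Longrightarrow\quad h=0\ \text{ a.e. for }t<t_1.\tag{12}$$

Consider case (A). By (7),
$$\int_Qh(x,t)\,|x-x_0|^{-a}G(t+|x-x_0|)\,dx\,dt=0 .$$
By continuity, this holds for all $x_0\in\mathbb R^d$ and all $G\in C_c^\infty(0,t_1)$. Take the Fourier transform in $x_0$, and use polar coordinates and $d-1-a=a$. Since $G$ is arbitrary, we get, for every $\xi$,
$$\int_0^\theta\hat h(\xi,t)\,m_\xi(\theta-t)\,dt=0\quad(0<\theta<t_1),\qquad m_\xi(\rho):=\rho^a\int_{S^{d-1}}\cos(\rho\,\xi\cdot\omega)\,d\omega .$$
We use the convolution theorem of Titchmarsh (1926): if the convolution of two functions in $L^1(0,t_1)$ vanishes on $(0,t_1)$, then they vanish a.e. on initial intervals whose lengths add up to at least $t_1$. Here $m_\xi(\rho)>0$ for small $\rho>0$. Hence $\hat h(\xi,\cdot)=0$ a.e. on $(0,t_1)$, and (12) follows.

Consider case (B). Put $\omega_*:=(1,0,\dots,0)$ and $\psi:=\alpha(x-t\omega_*)$. We have $\int_\Omega\Gamma_N\,dx\le C_\Omega$ for all $t$ and $N$, and $|\omega_e-\omega_*|\le2/(N\tau)$. Hence $\psi_N-\chi\psi\Gamma_N\to0$ in $L^1(Q)$.

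For $0<t<t_0-2\tau$ we have $2<s<T/\tau$. By Lemma 3.4, at most $s+2$ integers $m$ contribute to $\Gamma_N$ at a given point, each with at most two indices $e$. Thus $\Gamma_N\le2(T/\tau+2)$ on this part of $Q$. Since $\Gamma_N$ has period $1/N$ and mean $1$, it converges there to $1$ in the weak star topology of $L^\infty$. The remaining times $t_0-2\tau<t<t_0$ contribute at most $2\tau C_\Omega\|\alpha\|_\infty$ to $|\int h\chi\psi\Gamma_N|$. So (7) yields
$$\Big|\int_0^{t_0-2\tau}\!\!\int_\Omega h\psi\,dx\,dt\Big|\le2\tau C_\Omega\|\alpha\|_\infty .$$
Let $\tau\to0$. As $t_0<t_1$ is an arbitrary positive rational, $\int_\Omega h(x,t)\alpha(x-t\omega_*)\,dx=0$ for a.e. $t<t_1$. The density of the functions $\alpha$ proves (12).

Finally, let $h$ be as in the theorem, vanishing for $x$ outside a compact set $K\subset\Omega$, and suppose that the integral (11) is finite. Since $\Phi$ is nondecreasing, we may divide $h$ by a constant and assume $|h|\le1$. Let $t_*<T$ be the largest time such that $h=0$ a.e. for $t<t_*$. Choose a rational $t_1$ with
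$$t_*<t_1<\min\{T,\ t_*+\operatorname{dist}(K,\partial\Omega)\}.$$
By (2), $h\in\mathcal H(t_1,M)$ for some $M$. Then (12) contradicts the definition of $t_*$. ■

## 4. Failure of relaxation and of the minimum principle

We first consider the usual wave equation with an interior control region.

**THEOREM 4.1** *Assume (A) or (B). Let $O$ be a nonempty open set with $\overline O\subset\Omega$, and let $U=\{-1,1\}$ and $f=\mathbf 1_O(x)u$. There is a relaxed control $r$ such that*
$$D(y_w-y_r)\notin L^q(Q)\qquad\text{for every }w\in W\text{ and every }q\in(p,\infty].$$
*On the other hand, $\inf_{w\in W}\|D(y_w-y_{r'})\|_{L^p(Q)}=0$ for every $r'\in R$, provided in case (A) that $\operatorname{dist}(O,\partial\Omega)>T$.*

*Proof.* Apply Theorem 3.1 with $\Phi(s)=s^p\log(1+s)$ and $\eta<T|O|$. Let $r$ be the relaxed control with mean value $-\sigma$. For $w\in W$ we have $y_w-y_r=Sh$, where $h=\mathbf 1_O(w+\sigma)$. Clearly $\sigma h\ge0$. Moreover $|h|=1$ on $E\cap(O\times I)$, which has positive measure. So (11) holds, and this excludes $DSh\in L^q(Q)$ for $q>p$. The last assertion follows from Theorem 2.1. ■

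Now let $\Phi$ be any convex function satisfying (4), and let $E$ be given by Theorem 3.1 with $\eta<|Q|$. Consider the problem with the data
$$U=[-1,1],\quad f=\mathbf 1_E(x,t)\,u,\quad g_0=y^2+1-u^2,\quad J_1=\int_Q\Phi(|Dy|)\,dx\,dt-1,\tag{13}$$
where $J_1$ may take the value $+\infty$. The state equation is linear and the relaxed problem is convex. In case (A), with $\Phi(s)=s^p\log(1+s)$ for example, these data meet every hypothesis of Chryssoverghi et al. (1998) except the growth bounds on the constraint integrand and its derivative.

**THEOREM 4.2** *Assume (A) or (B). For problem (13) and every $c\ge-1$,*
$$\min\mathrm{CRP}_c=0,\qquad\min\mathrm{CCP}_c=|E|>0.$$
*Thus (i) and (ii) hold, and the classical value is stable as well. At every optimal control of $\mathrm{CCP}_0$, the state constraint is inactive and the minimum principle fails a.e. on $E$. The same is true if $J_1\le c$ is replaced by the pointwise constraint $|Dy|\le1+c$ a.e.*

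*Proof.* We have $J_0\ge0$. The relaxed control $\bar r=(\delta_{-1}+\delta_1)/2$ has state $0$, so $J_0(\bar r)=0$ and $J_1(\bar r)=-1$.

Let $w$ be an admissible classical control, for either form of the constraint. Then $\int_Q\Phi(|Dy_w|)<\infty$. By Theorem 3.1, $w=0$ a.e. on $E$, and so $y_w=0$. Hence
$$J_0(w)=|E|+\int_{Q\setminus E}(1-w^2)\,dx\,dt.$$
The optimal classical controls are therefore those with $w=0$ on $E$ and $|w|=1$ elsewhere, and their cost is $|E|$.

The minimum principle (Chryssoverghi et al., 1998, Theorem 2.2) requires multipliers $\lambda_0,\lambda_1\ge0$, not both zero, with $\lambda_1J_1(w)=0$. Since $J_1(w)=-1$, we get $\lambda_1=0$ and $\lambda_0>0$. For the pointwise constraint, complementarity likewise forces its multiplier to vanish. The adjoint state solves $\Box\phi=2\lambda_0y_w=0$ with zero boundary and final data, so $\phi=0$. The Hamiltonian reduces to $\lambda_0(1-u^2)$. The value $u=0$, which $w$ takes on $E$, is its strict maximum over $U$. ■

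The same proof applies to any compact subset of $E$ of positive measure. If $\Omega$ contains points at distance greater than $T$ from its boundary, we can therefore take $\eta$ small and make (13) satisfy (3). So the growth bound in Theorem 2.1 cannot be replaced by any convex $\Phi$ satisfying (4).

## 5. The discrete optimal control problems

Let $\Omega$ be a polyhedron. We apply to (13) the scheme of Chryssoverghi et al. (1998), in which states and controls are discretized independently.

The state discretizations, indexed by $l$, use continuous piecewise affine spaces $V^l\subset H_0^1(\Omega)$ on regular triangulations, and time intervals $I_j$ of length $\Delta t$. Both mesh sizes tend to zero as $l\to\infty$. Starting from $y^0=z^0=0$, the elements $y^j,z^j\in V^l$ are determined by
$$y^{j+1}-y^j=\Delta t\,z^{j+1},$$
$$(z^{j+1}-z^j,v)+\Delta t\,(\nabla y^{j+1},\nabla v)=\int_{I_j}(f(\cdot,t,r),v)\,dt,\qquad v\in V^l.$$
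The functionals $J_0^l,J_1^l$ are obtained by replacing $y$ by $y^j$, and $y_t$ by $z^{j+1}$, on $I_j$.

We use Lemma 4.3 of that paper and its proof, in which the control partition plays no role. They show that, if $r_l\to r$ in $R$, then the discrete states converge to $y_r$ in $L^2(Q)$. The discrete velocities and gradients converge weakly in $L^2(Q)$ to those of $y_r$.

The control discretizations, indexed by $n$, are finite Borel partitions of $Q$. Let $W^n\subset R^n$ be the corresponding sets of piecewise constant classical and relaxed controls. Given $\varepsilon^n\ge0$, the problems $\mathrm{DCP}^{n,l}$ and $\mathrm{DRP}^{n,l}$ are to minimize $J_0^l$ subject to $J_1^l\le\varepsilon^n$, over $W^n$ and $R^n$ respectively. Both have solutions, by compactness and because $w=0$ is admissible.

**THEOREM 5.1** *Assume (A) or (B), and consider problem (13). For any sequence of control partitions and any tolerances $\varepsilon^n\ge0$, there are integers $l_0(n)$ such that*
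$$\min\mathrm{DRP}^{n,l}=0,\qquad\min\mathrm{DCP}^{n,l}\ge|E|-1/n,\qquad\text{for }l\ge l_0(n).$$
*If $l(n)\ge l_0(n)$ and $w^n$ solves $\mathrm{DCP}^{n,l(n)}$, then no accumulation point of $(w^n)$ in $R$ is optimal for $\mathrm{CRP}_0$.*

*Proof.* The control $\bar r$ belongs to $R^n$ and has discrete state zero, which gives the first equality.

Fix $n$. We claim that, for large $l$, every admissible $w\in W^n$ satisfies $\int_Ew^2\le1/n$. Otherwise, along a sequence $l\to\infty$, there are admissible $w_l\in W^n$ with $\int_Ew_l^2>1/n$. Since $W^n$ is a finite-dimensional cube, we may assume that $w_l\to w$ uniformly. The convex functional $v\mapsto\int_Q\Phi(|v|)$ is weakly lower semicontinuous on $L^2(Q)$, so
$$\int_Q\Phi(|Dy_w|)\le1+\varepsilon^n.$$
Theorem 3.1 gives $w=0$ a.e. on $E$, which contradicts $\int_Ew^2\ge1/n$.

The claim implies that $J_0^l(w)\ge\int_E(1-w^2)\ge|E|-1/n$ for every admissible $w$. It also implies that each accumulation point $r$ of $(w^n)$ equals $\delta_0$ a.e. on $E$. Hence $J_0(r)\ge|E|>\min\mathrm{CRP}_0$. ■

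## 6. Final comments

Problem (13) uses the freedom, allowed in the original theory, to choose data that are only measurable in $(x,t)$. The set $E$ necessarily has empty interior, since an open set supports forces $\Box v$ with $v$ smooth and compactly supported. In Theorem 4.1 the control region is any interior open set, and the irregularity lies entirely in the relaxed control.

For $d\le3$ and under (3), positivity of the fundamental solution gives $|y_r|\le\frac12T^2\sup|f|$. Growth in the displacement is then irrelevant. We have not decided whether relaxed displacements can always be approximated *uniformly* by classical ones when $d=3$.

For the general measurable coefficients of Chryssoverghi et al. (1998), or without (3), the energy estimate and the Sobolev embedding give continuity of the functionals for every growth exponent below $2d/(d-2)$ in the displacement. For $d\ge4$, the critical exponent of that larger class therefore lies between $2d/(d-2)$ and $2d/(d-3)$. Its exact value is not determined here.
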